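# Approximating the noise sensitivity and influence of a unate Boolean function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noise sensitivity $NS_\delta[f]$ and the total influence $I[f]$ of a monotone function can be approximated with up to $\sqrt n$ times fewer queries than standard sampling uses. The known algorithms follow descending paths, so they must be told the direction of every variable. We determine the cost of not being told. For *unate* functions, which are monotone in an unknown orientation, the query complexity of approximating $\nu=NS_\delta[f]$ is
$$\tilde\Theta\left(\min\left\{\frac1\nu,\ \sqrt{\frac{\delta n}{\nu}}+\frac{\delta\sqrt n}{\nu}\right\}\right)$$
for every $1/n\le\delta\le 1/2$. For influence $I\ge1$ it is $\tilde\Theta(\sqrt{n/I})$. This is the square root of the cost for arbitrary functions, and it exceeds the monotone cost by a factor of $\sqrt I$. Adaptivity is necessary: non-adaptive algorithms beat standard sampling by at most a polylogarithmic factor. The upper bound extends to every product distribution, with an unknown order on each coordinate.

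Our algorithm is a reversible *triangle walk* on pairs of points where $f$ disagrees. We bound its variance by a discrete trace inequality. The orientation appears only in the proof of that inequality, and the algorithm never learns it.

## 1 Introduction

Let $f:\{-1,1\}^n\to\{0,1\}$. Choose $x$ uniformly, and form $z$ by negating each coordinate of $x$ independently with probability $\delta$. We call $(x,z)$ a *noise pair*. The *noise sensitivity* of $f$, introduced by Benjamini, Kalai and Schramm [2], is $NS_\delta[f]=\Pr[f(x)\ne f(z)]$. The *influence* is $I[f]=\sum_i\Pr[f(x)\neq f(x^{\oplus i})]$, where $x^{\oplus i}$ is $x$ with coordinate $i$ negated. Both are used throughout learning theory, property testing and social choice; see [11].

Standard sampling approximates these quantities with $O(1/NS_\delta[f])$ and $O(n/I[f])$ queries, which is optimal for arbitrary functions [12, 13]. Monotone functions are easier. Ron, Rubinfeld, Safra and Weinstein [12] approximate their influence with $\tilde O(\sqrt n/I[f])$ queries. Rubinfeld and Vasilyan [13] approximate their noise sensitivity, when it is at least inverse polynomial, with $\tilde O(\min(1,\delta\sqrt n)/NS_\delta[f])$ queries. Both papers prove nearly matching lower bounds.

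These algorithms use two assumptions: that $f$ respects an order, and that the order is known. A descending path crosses at most one influential edge, so two queries inspect the whole path. In this work we keep only the first assumption.

A function is *unate* if, for some *orientation* $\sigma\in\{-1,1\}^n$, it is non-decreasing in each $\sigma_ix_i$. All halfspaces and all read-once AND/OR/NOT formulas are unate. Learning $\sigma$ can take $\Omega(n)$ queries, and we know of no earlier improvement on standard sampling for this class.

### 1.1 Results

Define
$$Q(n,\delta,\nu)=\min\left\{\frac1\nu,\ \sqrt{\frac{\delta n}{\nu}}+\frac{\delta\sqrt n}{\nu}\right\}.$$
Throughout, $1/n\le\delta\le1/2$ and $0<\epsilon\le1/2$. The notation $\tilde O$ hides a fixed power of $\log(n/(\epsilon\nu))$, with $\nu=I[f]/n$ in the case of influence.

**Theorem 1.** *There is an algorithm that, given oracle access to a non-constant unate $f$, with probability at least $2/3$ returns a $(1\pm\epsilon)$-approximation of $\nu=NS_\delta[f]$ after*
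$$\tilde O\big(Q(n,\delta,\nu)/\epsilon^2\big)$$
*queries. Likewise, $I=I[f]$ can be approximated with $\tilde O\big((\sqrt{n/I}+\sqrt n/I)/\epsilon^2\big)$ queries. Both algorithms take polynomial time per query.*

When $\nu\le\delta$, this is the bound of [13] up to logarithmic factors, so the orientation is not needed. When $\nu\ge\delta$, as holds for every balanced function, it is at most $\tilde O(\sqrt n/\epsilon^2)$.

**Corollary 1.1.** *Let $\Omega_1\times\dots\times\Omega_n$ be a finite product space with a product distribution that we can sample. Let the Boolean function $f$ be non-decreasing with respect to some unknown total order on each $\Omega_i$, and not almost surely constant. Define noise sensitivity and influence by redrawing coordinates instead of negating them. Then Theorem 1 holds for $f$.*

For the lower bounds, the *$(\nu,C)$-gap problem* asks to distinguish, with probability at least $2/3$, unate functions with $NS_\delta[f]\ge\nu$ from unate functions with $NS_\delta[f]\le\nu/C$. Every unate function has $NS_\delta[f]\le\min(1,\delta\sqrt n)$.

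**Theorem 2.** *For every $C>1$ there is $c>0$ such that the following holds for large $n$. If $2^{-n/2}\le\nu\le c\min(1,\delta\sqrt n)$, then the $(\nu,C)$-gap problem requires $c\,Q(n,\delta,\nu)/\log n$ queries.*

**Theorem 3.** *For every $C>1$ there is $c>0$ such that the following holds for large $n$. If $2^{-n^{1/3}}\le\nu\le c\min(1,\delta\sqrt n)/\sqrt{\log n}$, then every non-adaptive algorithm for the $(\nu,C)$-gap problem makes at least $c/(\nu\log^6n)$ queries.*

Since $NS_{1/n}[f]=\Theta(I[f]/n)$, both theorems also apply to influence. For $1\le I\le\sqrt n/\log n$, the cost of distinguishing influence at least $I$ from influence at most $I/C$ is now known up to polylogarithmic factors:

| Class | Non-adaptive | Adaptive | Source |
|---|---|---|---|
| Monotone | $\sqrt n/I$ | $\sqrt n/I$ | [12] |
| Unate | $n/I$ | $\sqrt{n/I}$ | this paper |
| Arbitrary | $n/I$ | $n/I$ | [12] |

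### 1.2 Algorithm overview

Binary search between two points where $f$ disagrees finds an influential edge. Adaptive testers for monotonicity and unateness rely on this [1, 3, 5]. However, the resulting edge has an unknown distribution, so it does not tell us how many influential edges there are. We replace binary search by a reversible process.

Let $h:\{-1,1\}^m\to\{0,1\}$, where $m=2^K$, and fix $d=2^D\le m$. Later $h$ will be a random restriction of $f$, and $d$ will be roughly $\delta n$.

The *blocks of level $k$* are the $m/2^k$ consecutive intervals of length $2^k$ that partition $[m]$. The blocks form a binary tree, and $B^+$ denotes the parent of $B$. To *resample* $B$ is to replace its coordinates by fresh uniform values. A *state* is a pair $(B,\{x,z\})$ such that $x$ and $z$ agree outside $B$ and $h(x)\ne h(z)$. Its level is the level of $B$. Put
$$w_k=\min(1,2^k/d)\quad(0\le k\le K),\qquad w_{-1}=0,\qquad c_k=w_k+4w_{k-1}.$$

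> **Algorithm $\mathcal T$** (given $d$ and oracle access to $h$)
>
> 1. Draw independent uniform $x,z$. If $h(x)=h(z)$, halt. Otherwise start at $([m],\{x,z\})$.
> 2. At a state $(B,\{x,z\})$ of level $k$, make move (a) with probability $w_k/c_k$, and move (b) otherwise. Repeat.
>
>    (a) If $B=[m]$, halt. Otherwise form $y$ from $x$ by resampling $B^+$. Go to $(B^+,\{y,u\})$, where $u\in\{x,z\}$ is the point with $h(u)\neq h(y)$.
>
>    (b) Exchange the names $x,z$ with probability $1/2$. Pick a random child $B'$ of $B$, and form $y$ from $x$ by resampling $B'$. Go to $(B',\{x,y\})$ if $h(y)\ne h(x)$, and to $(B,\{y,z\})$ otherwise.

Each step costs at most one query. It completes the current pair to a triangle and leaves by the other bichromatic side, much as in the path-following proof of Sperner's lemma.

For every Boolean $h$, reversibility implies that all states of one level are visited equally often in expectation. Counting visits therefore gives an unbiased estimator. The danger is that the visits occur in rare, long bursts.

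We show that for unate $h$ the bursts have mean size $\tilde O(\sqrt m+d)$. Standard electrical network reasoning [9] reduces this to an inequality between the values of a test function on level $D$ and its energy. Our proof of that inequality is modeled on the classical proof of trace inequalities, which applies the divergence theorem to a vector field transversal to the boundary [8]. Here the vector field is $\sigma$.

### 1.3 Lower bound techniques

Both lower bounds compare dense and sparse weight vectors with matching moments. Halfspaces with matching moments were used for non-adaptive lower bounds by Chen, De, Servedio and Tan [4]. For Theorem 3 we combine this idea with a random threshold and a smoothing similar to the soft maximum of [7].

An adaptive algorithm could locate a single threshold by binary search. For Theorem 2 we therefore divide the cube into cells, each with its own threshold. The cells come from Talagrand's random DNF [14, 10], as in [1, 13]. From Chen, Waingarten and Xie [6] we take the use of its terms as addresses, the hidden set of address variables, and the device of revealing the first two satisfied terms. Our main task is to show that an algorithm cannot move far in the hidden direction while staying inside one cell.

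### 1.4 Room for improvement

We have not optimized the logarithmic factors, and our lower bounds concern constant accuracy only. The instances of Theorem 2 are not halfspaces, so the adaptive complexity for halfspaces may be much smaller. We also do not know how many rounds of adaptivity are needed.

## 2 Preliminaries

Logarithms are natural unless a base is shown. For a random variable, $\|\cdot\|$ denotes its $L^2$ norm. We use the inequalities of Chernoff, Hoeffding (also without replacement) and Azuma, together with the following.

- *Paley–Zygmund:* if $Y\ge0$, then $\Pr[Y\ge \mathbb EY/2]\ge(\mathbb EY)^2/(4\mathbb EY^2)$.
- *Efron–Stein:* if $Y$ is a function of independent inputs and $Y_j$ results from redrawing the $j$-th, then $\operatorname{Var}Y\le\frac12\sum_j\|Y-Y_j\|^2$.
- *Harris:* under a product measure on subsets, conditioning on an increasing event does not raise the probability of a decreasing event.

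Let $\beta_t$ be the probability that $f$ changes when a random set of $t$ coordinates of a uniform point is resampled.

**Observation 2.1.**

(a) $NS_\delta[f]$ is non-decreasing in $\delta$. Also $NS_\delta[f]\le\delta I[f]$ and $NS_{1/n}[f]\ge I[f]/(en)$.

(b) If $f$ is unate, then so are its restrictions, and $I[f]\le\sqrt n$.

(c) $NS_\delta[f]=\mathbb E\beta_t$ for $t\sim\mathrm{Bin}(n,2\delta)$. The sequence $\beta_t$ is non-decreasing, and $\beta_d\le\lceil d/t\rceil\beta_t$ for $1\le t,d\le n$.

**Proof.** Parts (a) and (b) are standard [11]. The last bound in (a) comes from the event that exactly one coordinate is negated.

For (c), negating with probability $\delta$ is the same as resampling with probability $2\delta$. The number $\beta_t$ is twice the expected variance of $f$ given the untouched coordinates, so it is non-decreasing. Finally, resample $d$ coordinates in groups of size at most $t$ and take a union bound. ∎

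## 3 An algorithm for unate functions

### 3.1 The triangle framework

A *random $B$-pair* consists of a uniform $x$ and the point obtained from it by resampling $B$. For a state $s$ with block $B$, let $\pi(s)$ be the probability that a random $B$-pair, taken unordered, is the pair of $s$. Let $\mu_k$ be the sum of $\pi(s)$ over the states of level $k$. In particular, $\mu_0=I[h]/2$.

For $B\ne[m]$, a *random $B$-triangle* $(x,y,z)$ is drawn as follows. The point $x$ is uniform, $y$ is $x$ with $B$ resampled, and $z$ is $x$ with $B^+$ resampled independently. Its sides are
$$(B,\{x,y\}),\qquad(B^+,\{x,z\}),\qquad(B^+,\{y,z\}).$$
Each side is a random pair for its block. Either none or exactly two of the sides are states.

Let $g$ be a real function on states. Let $\nabla g$ be the absolute difference of its values on those two sides, or $0$ if no side is a state. Define
$$a_B^2=\sum_{s\text{ with block }B}\pi(s)g(s)^2,\qquad e_B^2=\mathbb E_{B\text{-triangle}}\big[(\nabla g)^2\big].$$
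Let $a_k^2$ and $e_k^2$ be the sums of these quantities over the blocks of level $k$. The *energy* of $g$ is
$$\mathcal E(g)=a_K^2+\sum_{k<K}w_ke_k^2 .$$

Let $P$ be the substochastic transition matrix of $\mathcal T$. For a state $s$ of level $k$, put $G(s)=c_k\pi(s)$.

**Lemma 3.1.** *The following hold for every Boolean $h$.*

(a) *From any state, the expected number of steps before halting is at most $5m^4$.*

(b) *The expected number of visits of $\mathcal T$ to $s$ is $G(s)$.*

(c) *$\sum_sG(s)\,g(s)\,(g-Pg)(s)=\mathcal E(g)$ for every $g$.*

**Proof.** Move (a) always has probability at least $1/5$, and $K+1$ such moves in a row end the walk. The expected length is thus at most $(K+1)5^{K+1}\le5m^4$.

For the other two parts, let $n_B(s,s')$ be the expected number of ordered pairs of different sides of a random $B$-triangle that equal $(s,s')$. We claim that
$$G(s)P(s,s')=\sum_{k<K}\ \sum_{B\text{ of level }k}w_k\,n_B(s,s').\tag{1}$$

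Fix $B$ of level $k$. Given the side with block $B$, the third vertex is distributed as in move (a). That move carries weight $G(s)w_k/c_k=w_k\pi(s)$, as (1) requires.

Given either side with block $B^+$, the third vertex is distributed as in move (b) with child $B$. That move carries weight $G(s)\cdot(4w_k/c_{k+1})\cdot\frac12=2w_k\pi(s)$, which accounts for these two sides. This proves (1).

The right side of (1) is symmetric in $s$ and $s'$. Let $\pi_K$ equal $\pi$ on level $K$ and zero elsewhere. Then $\sum_{s'}G(s)P(s,s')=G(s)-\pi_K(s)$, so symmetry gives $G=GP+\pi_K$. By part (a), $G=\sum_{t\ge0}\pi_KP^t$. Since $\pi_K$ is the starting measure, part (b) follows.

By the same symmetry, the sum in part (c) equals
$$\sum_s\pi_K(s)g(s)^2+\tfrac12\sum_{s,s'}G(s)P(s,s')\big(g(s)-g(s')\big)^2 .$$
By (1), this is $\mathcal E(g)$. ∎

### 3.2 Main lemmas

The first lemma compares consecutive levels. It does not use unateness.

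**Lemma 3.2.** *For every $g$ and every $k<K$,*
$$a_k\le\sqrt2\,a_{k+1}+e_k\qquad\text{and}\qquad a_{k+1}\le a_k+e_k .$$

**Proof.** Put $\varphi_B(x,z)=(h(x)-h(z))\,g(B,\{x,z\})$, read as $0$ when $h(x)=h(z)$. This function is antisymmetric, and $\|\varphi_B\|=a_B$. On a $B$-triangle,
$$\big|\varphi_{B^+}(x,z)-\varphi_{B^+}(y,z)-\varphi_B(x,y)\big|=\nabla g,\tag{2}$$
because the three coefficients of $g$ lie in $\{0,\pm1\}$ and sum to zero.

Let $\psi(x)=\mathbb E[\varphi_{B^+}(x,z)\mid x]$. By antisymmetry, $\psi$ has mean zero on every subcube whose free coordinates are $B^+$. Consequently
$$\|\psi(x)-\psi(z)\|^2=2\|\psi\|^2=\mathbb E\big[\varphi_{B^+}(x,z)(\psi(x)-\psi(z))\big].$$
Cauchy–Schwarz now gives
$$2\|\psi\|^2\le a_{B^+}^2.\tag{3}$$

For the first inequality, average the expression inside (2) over $z$. This yields $\|\psi(x)-\psi(y)-\varphi_B(x,y)\|\le e_B$. The points $x,y$ are independent and identically distributed given their coordinates outside $B$, so $\|\psi(x)-\psi(y)\|^2\le2\|\psi\|^2$. By (3), $a_B\le a_{B^+}+e_B$. Take the Euclidean norm over the blocks of level $k$, noting that each parent appears twice.

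For the second inequality, fix $z$. Apply Efron–Stein to $x\mapsto\varphi_{B^+}(x,z)$, with the two children of $B^+$ as the independent inputs. The mean of this function is $-\psi(z)$. Averaging over $z$ and using (2) and (3),
$$\tfrac12a_{B^+}^2\le a_{B^+}^2-\|\psi\|^2\le\tfrac12\sum_{B\text{ child of }B^+}(a_B+e_B)^2 .$$
Sum over the parents and apply the triangle inequality. ∎

**Corollary 3.3.** *The expected number of steps of $\mathcal T$ is at most $5(K+1)\mu_D$.*

**Proof.** Taking $g\equiv1$ in Lemma 3.2 gives $\mu_{k+1}\le\mu_k\le2\mu_{k+1}$. Hence $w_k\mu_k\le\mu_D$ for all $k$. The expected number of steps is $\sum_kc_k\mu_k$, and $c_k\le5w_k$. ∎

The next lemma is the only place where the analysis of $\mathcal T$ needs unateness.

**Lemma 3.4 (Trace inequality).** *Let $h$ be unate and let $\Lambda\ge1$. Put $\kappa=\Lambda(K+1)(\sqrt m+d)$. Then every $g$ satisfies*
$$a_D^2=O\big(\kappa\,\mathcal E(g)+m^2e^{-\Lambda/2}\|g\|_\infty^2\big).$$

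**Proof.** Let $\sigma$ be an orientation of $h$. For a random $B$-pair, define
$$S_B(x)=\sum_{i\in B}\sigma_ix_i,\qquad\omega_B(x,z)=(h(x)-h(z))\,g(B,\{x,z\})^2,\qquad\Phi_B=\mathbb E[\omega_B(x,z)S_B(x)].$$
If $B=\{i\}$ and $h(x)\ne h(z)$, unateness gives $(h(x)-h(z))\sigma_ix_i=1$. Therefore $\sum_i\Phi_{\{i\}}=a_0^2$.

On a random $B$-triangle, let
$$\xi_B=\omega_{B^+}(x,z)-\omega_{B^+}(y,z)-\omega_B(x,y).$$
The coordinates of $x$ in $B$ are independent of $(y,z)$, so $\mathbb E[\omega_{B^+}(y,z)S_B(x)]=0$. It follows that
$$\mathbb E[\xi_BS_B(x)]=\mathbb E[\omega_{B^+}(x,z)S_B(x)]-\Phi_B .$$
Summed over the two children of $B^+$, the first term on the right becomes $\Phi_{B^+}$. The sum over the whole tree therefore telescopes:
$$a_0^2=\Phi_{[m]}-\sum_{B\ne[m]}\mathbb E[\xi_BS_B(x)].\tag{4}$$

As in (2), $\xi_B$ is either zero or $\pm(g(s)^2-g(s')^2)$, where $s,s'$ are the two sides that are states. By Cauchy–Schwarz, $\mathbb E|\xi_B|\le e_B(2a_B^2+4a_{B^+}^2)^{1/2}$. A second application gives
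$$\sum_{B\text{ of level }k}\mathbb E|\xi_B|\le e_k(2a_k^2+8a_{k+1}^2)^{1/2}\le4e_k\max(a_k,a_{k+1}).$$

By Hoeffding's inequality, $|S_B|\le\sqrt{\Lambda|B|}$ except with probability $2e^{-\Lambda/2}$. There are fewer than $2m$ blocks, and always $|S_B|\le m$. With $\zeta=4m^2e^{-\Lambda/2}\|g\|_\infty^2$, identity (4) thus yields
$$a_0^2\le\sqrt{\Lambda m}\,a_K^2+4\sqrt\Lambda\sum_{k<K}2^{k/2}e_k\max(a_k,a_{k+1})+\zeta.\tag{5}$$

Write $\mathcal E=\mathcal E(g)$. For $k\ge D$, iterate the first inequality of Lemma 3.2 and apply Cauchy–Schwarz:
$$2^{k/2}a_k\le\sqrt m\,a_K+\sum_{j=k}^{K-1}2^{j/2}e_j\le\sqrt{2m\mathcal E}.$$
For $k\le D$, iterate the second inequality and use $\sum_{j<D}1/w_j\le2d$:
$$a_k\le a_0+\sum_{j<D}e_j\le a_0+\sqrt{2d\mathcal E}.\tag{6}$$

Substitute these bounds into (5). We have $2^{k/2}=\sqrt{dw_k}$ for $k<D$, and $\sum_k\sqrt{w_k}\,e_k\le\sqrt{K\mathcal E}$. Hence
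$$a_0^2\le\sqrt{\Lambda m}\,\mathcal E+4\sqrt{\Lambda K\mathcal E}\left(\sqrt{2m\mathcal E}+\sqrt d\,a_0+d\sqrt{2\mathcal E}\right)+\zeta .$$
The term containing $a_0$ on the right is at most $a_0^2/2+8\Lambda Kd\,\mathcal E$. Thus $a_0^2=O(\kappa\mathcal E+\zeta)$, and (6) with $k=D$ finishes the proof. ∎

**Lemma 3.5.** *Let $V$ be the number of visits of $\mathcal T$ to level $D$. Then $\mathbb EV=c_D\mu_D$. If $h$ is unate, then*
$$\mathbb EV^2=O\big(\kappa\mu_D+m^{10}e^{-\Lambda/2}\big).$$

**Proof.** The mean is given by Lemma 3.1(b). Let $g(s)$ be the expected number of visits to level $D$ for a walk started at $s$, counting the initial state. Then $g-Pg$ is the indicator of level $D$, and $\|g\|_\infty\le5m^4$. By Lemma 3.1(c) and Cauchy–Schwarz,
$$\mathcal E(g)=\sum_{s\text{ of level }D}G(s)g(s)\le5\sqrt{\mu_D}\,a_D.$$

Counting each pair of visits at its earlier member shows that $\mathbb EV^2$ is at most twice the middle expression. So it suffices to bound $\mathcal E(g)$. Lemma 3.4 gives
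$$\mathcal E(g)^2=O\big(\kappa\mu_D\,\mathcal E(g)+\mu_Dm^{10}e^{-\Lambda/2}\big),$$
and solving this quadratic inequality proves the claim. ∎

### 3.3 The estimation algorithm

We first treat the case where a guess $\nu$ for the answer is supplied. Write $NS=NS_\delta[f]$ and $Q=Q(n,\delta,\nu)$.

**Lemma 3.6.** *Given $\nu\in(0,1]$ and a unate $f$, one can compute an estimate $\hat\nu$ with*
$$|\mathbb E\hat\nu-NS|\le\epsilon\nu,\qquad\operatorname{Var}\hat\nu\le\epsilon^2\nu(NS+\nu),$$
*using $\tilde O\big(Q\,\epsilon^{-2}(1+NS/\nu)\big)$ queries in expectation.*

**Proof.** If $Q=1/\nu$, use standard sampling. Otherwise
$$\delta n\le\min(1/\nu,\sqrt n).\tag{7}$$
Add dummy variables so that $n$ is a power of two. This affects $Q$ and (7) only by constant factors.

Let $\Lambda=40\log(2n/(\epsilon\nu))$. Let $d$ be the least power of two that is at least $\min(n,\Lambda\delta n)$. Let $m$ be the least power of two that is at least $\min(n,d/\nu)$. Then $d\le m\le n$ and $m/d\le2/\nu$. By (7), $d=O(\Lambda\sqrt m)$.

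> **One trial of the noise sensitivity estimator**
>
> 1. Choose $m$ distinct coordinates at random, in random order. Fix the other coordinates uniformly, and let $h$ be the resulting restriction of $f$.
> 2. Run $\mathcal T$ on $h$ with parameter $d$.
> 3. At each visit to a state $(B,\{x,z\})$ of level $D$, assign the names $x,z$ at random and draw $t\sim\mathrm{Bin}(n,2\delta)$. If $t\le d$, form $y$ from $x$ by resampling $t$ random coordinates of $B$, and score a point if $h(y)\ne h(x)$.
> 4. Return $X=\frac{2d}{c_Dm}\cdot(\text{total score})$.

*Mean.* Consider a random $B$-pair $(x,z)$, with $y$ formed as in step 3. The points $x$ and $y$ are exchangeable given $z$. Whenever $h(x)\ne h(y)$, exactly one of these values differs from $h(z)$. Hence
$$\Pr[h(x)\ne h(y)\text{ and }h(x)\ne h(z)]=\tfrac12\Pr[h(x)\ne h(y)].$$
There are $m/d$ blocks of level $D$, so Lemma 3.1(b) gives $\mathbb EX=\mathbb E[\beta_t\mathbf 1_{t\le d}]$. By Chernoff's bound, $\Pr[t>d]\le2^{-\Lambda}\le\epsilon\nu$. This bounds the bias.

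*Second moment.* Let $t_0=\lfloor2\delta n\rfloor\ge\delta n$. A binomial variable is at least the floor of its mean with probability at least $1/2$, so $NS\ge\beta_{t_0}/2$. Observation 2.1(c) then gives $\beta_d=O(\Lambda\,NS)$.

Over the choice of $h$, we have $\mathbb E\mu_D=(m/d)\beta_d$. Since $X\le2dV/m$ and $m^{10}e^{-\Lambda/2}\le\nu$, Lemma 3.5 yields
$$\mathbb EX^2=\tilde O\left(\frac d{\sqrt m}\,(NS+\nu)\right).$$

*Cost.* Let $\hat\nu$ be the average of $\tilde O(d/(\epsilon^2\nu\sqrt m))$ trials. This gives the required variance, and
$$\frac d{\nu\sqrt m}\le\frac d{\nu\sqrt n}+\sqrt{\frac d\nu}=\tilde O(Q).$$
By Corollary 3.3, one trial makes $2+O((K+1)(m/d)\beta_d)=\tilde O(1+NS/\nu)$ queries in expectation. ∎

**Proof of Theorem 1.** Apply Lemma 3.6 with accuracy $\epsilon/4$. By Chebyshev's inequality, the error is at most $\epsilon\max(NS,\nu)$ with probability at least $3/4$.

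Try the guesses $\nu=2^{-i}$ for $i=0,1,\dots$. In round $i$, take the median of $O(\log(i+2))$ estimates, so that the error bound fails with probability at most $1/(20(i+1)^2)$. Return the first median that is at least $2\nu$.

With probability at least $0.9$, no round fails. In that case the algorithm can stop only when $NS\ge\nu$, so its answer is a $(1\pm\epsilon)$-approximation. It stops at the latest when $\nu\le NS/4$ first holds. The rounds with $\nu>NS/8$ have total expected cost $\tilde O(Q(n,\delta,NS)/\epsilon^2)$, and Markov's inequality gives the query bound.

For influence, let $\nu$ be a guess for $I[f]/n$. Set $d=1$, choose $m$ as before, and let a trial return $X=2V/m$. Then $\mathbb EX=I[f]/n=2\beta_1$. The same calculations show that $\tilde O\big((\nu^{-1/2}+(\nu\sqrt n)^{-1})/\epsilon^2\big)$ trials suffice, and the same search over guesses applies. ∎

**Remark.** Lemma 3.6 also solves the gap problem with $\tilde O(Q)$ queries in the worst case. Stop and answer "large" if the query budget is exceeded.

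**Proof of Corollary 1.1.** Before each trial, including each trial of standard sampling, draw two independent points $a,b$ of the product space. Define $f_{a,b}$ on $\{-1,1\}^n$ by letting the $i$-th bit select $a_i$ or $b_i$. This function is unate.

The noise sensitivity and influence of $f$ are the averages of those of $f_{a,b}$. Our bounds on the mean, second moment and cost of a trial are affine in these quantities, so they survive the averaging. ∎

## 4 Lower bounding the query complexity

We take $n$ large and even; odd $n$ affects only constants. Put $\lambda=\delta n$ and $W=201\lambda$.

### 4.1 Common tools

We first build a function that agrees with a halfspace outside a thin band and is noise sensitive inside it.

Given $\sigma\in\mathbb R^n$ and $\theta\in\mathbb R$, let $A(x)=\{i:\sigma_ix_i<0\}$. Draw a Poisson number of independent random sets, with mean number $\exp((\|\sigma\|_1-\theta)/(2W))$. Each set contains each $i$ independently with probability $1-e^{-|\sigma_i|/W}$. Define the *rough halfspace*
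$$R_{\sigma,\theta}(x)=\begin{cases}\mathbf 1[\langle\sigma,x\rangle\ge\theta]&\text{if }|\langle\sigma,x\rangle-\theta|>W,\\ \mathbf 1[\text{some set is disjoint from }A(x)]&\text{otherwise.}\end{cases}$$
It is a non-decreasing function of the numbers $\sigma_ix_i$, so it is unate.

**Lemma 4.1.** *Let $\sigma$ be random, with $|\sigma_i|\ge1$ on $n/2$ coordinates and $\sigma_i=0$ on the rest. Suppose $\mathbb E\|\sigma\|_1\le n$ and $\mathbb E\|\sigma\|_2^2\le\Gamma^2$. For an independent noise pair $(x,z)$, call $(\sigma,x,z)$ typical if*
$$|A(z)\setminus A(x)|\ge\lambda/8,\qquad|\langle\sigma,x-z\rangle|\le200\lambda,\qquad|\langle\sigma,x\rangle|\le10\Gamma .$$

(a) *The triple is typical with probability at least $0.03$.*

(b) *If it is typical and $|\langle\sigma,x\rangle-\theta|\le\lambda$, then $R_{\sigma,\theta}(x)\ne R_{\sigma,\theta}(z)$ with probability $\Omega(1)$.*

(c) *If $\lambda\le\Gamma$ and $\theta$ is uniform in $[-11\Gamma,11\Gamma]$, then $\mathbb E\,NS_\delta[R_{\sigma,\theta}]=\Omega(\lambda/\Gamma)$.*

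**Proof.** The variable $|A(z)\setminus A(x)|$ is binomial with mean $\lambda/4\ge1/4$. By Paley–Zygmund, the first condition holds with probability at least $1/20$. By the inequalities of Markov and Chebyshev, the other two each fail with probability at most $1/100$. This proves (a).

In (b), both points lie in the band. The number of sets disjoint from $A(z)$ is Poisson with mean $\exp((\langle\sigma,z\rangle-\theta)/(2W))\le e^{1/2}$. The number that avoid $A(x)$ but meet $A(z)$ is an independent Poisson variable, with mean at least $e^{-1/2}(1-e^{-\lambda/(8W)})=\Omega(1)$. With constant probability the first number is zero and the second is positive.

Part (c) follows from (a) and (b). ∎

For a function $F$ of the first $n/2$ variables and a string $a\in\{-1,1\}^k$, let $F^a$ be the AND of $F$ with the event that $k$ further variables equal $a$. If $F$ is unate, so is $F^a$. From the identity $NS_\delta[f]=2\Pr[f(x)=1,f(z)=0]$ we get
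$$2^{-k}NS_\delta[F]\le NS_\delta[F^a]\le2^{-k}\big(NS_\delta[F]+2\delta k\big).\tag{8}$$

The next lemma is an easy unate counterpart of the lower bounds in [12, 13].

**Lemma 4.2.** *In the range of Theorem 2, the gap problem requires $\Omega(\min(1,\delta\sqrt n)/\nu)$ queries.*

**Proof.** There is a monotone $F$ on $n/2$ variables with $NS_\delta[F]=\Omega(\min(1,\delta\sqrt n))$. This fact goes back to [10]. It also follows from Lemma 4.1(c) with unit weights and $\Gamma=\sqrt n$, together with Observation 2.1(a).

Let $k=\lfloor\log_2(NS_\delta[F]/\nu)\rfloor$, so that $0\le k\le n/2$. By (8), $NS_\delta[F^a]\ge\nu$. For uniform $a$, an algorithm making $q$ queries sees a nonzero value of $F^a$ with probability at most $q2^{-k}$. It therefore needs $\Omega(2^k)$ queries to tell $F^a$ from the zero function. ∎

We also need the following form of Lindeberg's replacement argument.

**Lemma 4.3.** *Let $\sigma,\sigma'\in[-H,H]^n$ each have independent coordinates, and suppose $\sigma_i$ and $\sigma_i'$ have the same moments of all orders below $t$. Let $(P_\tau)$ be a finite family of smooth functions with $\sum_\tau|\partial_i^tP_\tau|\le\alpha$ everywhere, for all $i$. Then*
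$$\sum_\tau\big|\mathbb EP_\tau(\sigma)-\mathbb EP_\tau(\sigma')\big|\le2n\alpha H^t/t!\,.$$

**Proof.** For suitable signs, the left side equals $\mathbb EF(\sigma)-\mathbb EF(\sigma')$, where $F=\sum_\tau\pm P_\tau$. Replace the coordinates one at a time, expanding $F$ around $0$ in the coordinate being replaced. The terms of order below $t$ cancel. Each of the two remainders is at most $\alpha H^t/t!$. ∎

### 4.2 Proof of Theorem 2

For the construction, assume $\lambda\le\sqrt n$. Fix a constant $H\ge2$ and a scale $L$ with $\sqrt n\le L\le n/\log^2n$. Set
$$p=\frac1{HL},\qquad r=\frac{3\log n}{p},\qquad N=\left\lceil(1-p/2)^{-n/2}\right\rceil,\qquad\Psi(s)=\frac1{1+e^{-s}}.$$

Choose a uniform set $M\subseteq[n]$ of size $n/2$. Choose independent *terms* $T_1,\dots,T_N$, each containing each element of $M$ independently with probability $p$. Choose independent thresholds $\theta_1,\dots,\theta_N$ with $\Pr[\theta_j\le s]=\Psi(s/L)$. Their density is at most $1/(4L)$.

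Let $Z(x)=\{i\in M:x_i=-1\}$. We say that $x$ *satisfies* $T_j$ if $T_j\cap Z(x)=\emptyset$. Define $f$ as follows.

- If $|Z(x)|<n/4-r$, then $f(x)=1$. If $|Z(x)|>n/4+r$, then $f(x)=0$. All other points are called *middle*.
- A middle point has value $0$ if it satisfies no term, and value $1$ if it satisfies at least two.
- A middle point that satisfies only $T_j$ lies in *cell $j$*, and has value $g_j(x)$.

The functions $g_j$ share a weight vector $\sigma$, which is zero on $M$ and has independent coordinates elsewhere. There are two distributions.

- In $\mathcal D_{\rm yes}$, each $\sigma_i$ with $i\notin M$ is uniform in $\{\pm1\}$, and $g_j=R_{\sigma,\theta_j}$.
- In $\mathcal D_{\rm no}$, each such $\sigma_i$ equals $H$ or $-H$ with probability $1/(2H^2)$ each, and is $0$ otherwise. Here $g_j(x)=\mathbf 1[\langle\sigma,x\rangle\ge\theta_j]$.

In both cases $f$ is non-decreasing in the coordinates of $M$ and in each $\sigma_ix_i$. Hence it is unate.

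**Lemma 4.4.** *There is $c_0\in(0,1)$, independent of $H$, such that for large $n$,*
$$\Pr_{\mathcal D_{\rm yes}}\big[NS_\delta[f]\ge c_0\lambda/L\big]\ge c_0\qquad\text{and}\qquad\mathbb E_{\mathcal D_{\rm no}}NS_\delta[f]\le\frac{4\lambda}{HL}.$$

**Lemma 4.5.** *Let $0<\eta\le1$. A deterministic algorithm making $q\le\eta\min(\sqrt L/\log n,\ L/\lambda)$ queries distinguishes $\mathcal D_{\rm yes}$ from $\mathcal D_{\rm no}$ with advantage $O_H(\eta)+o(1)$.*

We prove these lemmas in the next two subsections. First we deduce the theorem.

If $\delta>1/\sqrt n$, Lemma 4.2 suffices. Otherwise let $L=c_0\lambda/\nu$, which is at least $\sqrt n$ when $c\le c_0$. If $L>n/\log^2n$, then $\sqrt{\lambda/\nu}=O(\log n)\cdot\delta\sqrt n/\nu$, and Lemma 4.2 again suffices.

In the remaining case take $H=16C/c_0^2$. By Markov's inequality, a function from $\mathcal D_{\rm no}$ has noise sensitivity above $\nu/C$ with probability at most $c_0/4$. Repeat an algorithm for the gap problem a constant number of times, reducing its error to $c_0/8$. It then distinguishes the two distributions with advantage at least $c_0/2$, and so does some fixing of its random choices.

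By Lemma 4.5, the algorithm makes $\Omega(\min(\sqrt{\lambda/\nu}/\log n,\ 1/\nu))$ queries. Together with Lemma 4.2, this gives $\Omega(Q/\log n)$. ∎

### 4.3 Proof of Lemma 4.4

*The distribution $\mathcal D_{\rm no}$.* We bound the expected influence.

Negating $i\notin M$ changes $f$ only if the threshold of the current cell falls in an interval of length $2|\sigma_i|$. Since $\mathbb E|\sigma_i|=1/H$, these coordinates contribute at most $pn/4$.

Negating $i\in M$ changes the set of satisfied terms with probability at most $Np(1-p/2)^{n/2-1}\le4p$. Edges with an endpoint that is not middle contribute at most $4ne^{-4r^2/n}\le pn$. Thus $\mathbb EI[f]\le4pn$, and Observation 2.1(a) gives the claim.

*The distribution $\mathcal D_{\rm yes}$.* Let $Y$ be the probability over a noise pair that $x$ and $z$ lie in a common cell $j$, that $|\langle\sigma,x\rangle-\theta_j|\le\lambda$, and that $f(x)\ne f(z)$. Then $Y\le NS_\delta[f]$.

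Apply Lemma 4.1(a) with $\Gamma=\sqrt n$, and the inequalities of Chebyshev and Markov. With probability at least $0.02$, all of the following hold:

- the triple $(\sigma,x,z)$ is typical;
- $\big||Z(x)|-n/4\big|\le10\sqrt n$;
- $x$ and $z$ differ in at most $100\lambda$ coordinates of $M$.

In this case $Z(x)$, $Z(z)$ and their union all have sizes within $110\sqrt n$ of $n/4$. In particular, both points are middle. Since $p\le1/\sqrt n$, each such size $s$ satisfies $N(1-p)^s=\Theta(1)$, with absolute constants. So the points share a cell with probability at least
$$N(1-p)^{|Z(x)\cup Z(z)|}\big(1-O(1/N)\big)^{N-1}=\Omega(1).$$
The threshold of that cell has density $\Omega(1/L)$ on $[-11L,11L]$. Lemma 4.1(b) now gives $\mathbb EY=\Omega(\lambda/L)$.

For the second moment, take independent uniform points $x,x'$. Then $\mathbb EY^2$ is at most the probability that each lies in a cell, with inner product within $\lambda$ of that cell's threshold. Different cells have independent thresholds, and a common cell requires a common satisfied term. Hence
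$$\mathbb EY^2\le\left(\frac{\lambda}{2L}\right)^2+N(1-3p/4)^{n/2}\le\frac{\lambda^2}{4L^2}+2e^{-pn/8}\le\frac{\lambda^2}{L^2}.$$
The last step uses $pn\ge(\log^2n)/H$. Paley–Zygmund completes the proof. ∎

### 4.4 Proof of Lemma 4.5

We compare $f$ with a *lazy oracle*. Outside the cells it answers as $f$ does. It answers the first query $x^j$ in cell $j$ with $\mathbf 1[\langle\sigma,x^j\rangle\ge\theta_j]$, and it repeats this answer for all later queries in that cell.

Step 1 shows that the lazy runs under the two distributions are close. Steps 2–4 show that, under either distribution, the lazy run is usually the true run.

**Step 1: the two lazy runs are close.** Fix $M$ and the terms. An answer string $\tau$ determines the queries, the visited cells and the points $x^j$. As a function of $\sigma\in\mathbb R^n$, the probability that the lazy run produces $\tau$ is either identically zero or
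$$P_\tau(\sigma)=\prod_{j\text{ visited}}\Psi\big(b_j\langle\sigma,x^j\rangle/L\big),\tag{9}$$
where the signs $b_j$ are determined by $\tau$. These probabilities sum to $1$ for every $\sigma$.

Since $\Psi'=\Psi(1-\Psi)$, the first four derivatives of $\Psi$ are $O(\Psi)$ in absolute value. The product rule gives $\sum_\tau|\partial_i^4P_\tau|=O((q/L)^4)$. The two weight distributions agree in their first three moments. By Lemma 4.3, the lazy runs have total variation distance $O(nH^4q^4/L^4)=o(1)$.

**Step 2: queries in one cell stay close together.** Let $\Delta_j$ be the Hamming diameter of the queries in cell $j$ during the lazy run. We show that with probability $1-o(1)$,
$$\sum_j\Delta_j\le32qr.\tag{10}$$

The decision tree contains at most $4^q$ pairs of queries. Consider such a pair at distance at least $r$. By Hoeffding's inequality, at least a quarter of its differing coordinates lie in $M$, except with probability $e^{-r/8}$. Since $4^qe^{-r/8}=o(1)$, we may assume this for all such pairs.

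Now fix $M$, $\sigma$ and the thresholds. For each middle query, inspect the terms in order until two satisfied terms are found or the list ends. Record the outcome of every inspection. The record determines the lazy answers.

Let $U_j$ be the union of $Z(x)$ over the queries so far recorded as satisfying $T_j$. Given the record, $T_j$ is a product-distributed subset of $M\setminus U_j$, conditioned to meet certain sets. This conditioning is an increasing event. By Harris's inequality, a new query with $|Z(x)\setminus U_j|>r$ satisfies $T_j$ with probability at most $(1-p)^r\le n^{-3}$.

At most $2q$ terms are ever recorded as satisfied. So, except with probability $2q^2/n^3$, whenever a term is recorded as satisfied for a second or later time, its set $U_j$ grows by at most $r$.

Suppose $T_j$ is recorded as satisfied $k_j\ge1$ times. Then $|U_j|\le n/4+k_jr$. Every query in cell $j$ has $Z(x)\subseteq U_j$ and $|Z(x)|\ge n/4-r$. Two such queries therefore differ in at most $4k_jr$ coordinates of $M$, and hence in at most $16k_jr$ coordinates overall. Since $\sum_jk_j\le2q$, this proves (10).

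**Step 3: they move little in the direction $\sigma$.** Condition on $M$, the terms and the lazy answers $\tau$. This fixes the queries, and we assume that (10) holds. The conditional law of $\sigma$ is its original law reweighted by (9).

The function $\log\Psi$ is $1$-Lipschitz, so negating one coordinate of $\sigma$ changes (9) by a factor of at most $e^{2Hq/L}$. The original law of each coordinate is symmetric. Hence the conditional mean of $\sigma_i$, given any set of other coordinates, has absolute value at most $H\tanh(Hq/L)\le H^2q/L$.

Apply Azuma's inequality and a union bound over the queries. With probability $1-o(1)$, every query $x$ in every cell $j$ satisfies
$$|\langle\sigma,x-x^j\rangle|\le\rho_j:=\frac{2H^2q\Delta_j}{L}+O\big(H\sqrt{\Delta_j\log n}\big).\tag{11}$$
At most $q$ cells are visited. By (10) and Cauchy–Schwarz,
$$\sum_j\rho_j=O_H\left(\frac{q^2r}{L}+q\sqrt{r\log n}\right)=O_H(\eta L).$$

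**Step 4: no threshold is approached.** Condition also on a value of $\sigma$ satisfying (11). The threshold of a visited cell is now conditioned only to lie on a given side of $\langle\sigma,x^j\rangle$. For every $s$ and every $y\ge0$,
$$\Pr[\theta_j\ge s-y\mid\theta_j\le s]=1-\frac{\Psi((s-y)/L)}{\Psi(s/L)}\le\frac yL .$$
The symmetric bound holds on the other side.

So, except with probability $\sum_j(\rho_j+W)/L=O_H(\eta)$, every visited cell has $|\theta_j-\langle\sigma,x^j\rangle|>\rho_j+W$. In that case every query in cell $j$ lies outside the band around $\theta_j$, on the same side as $x^j$. All lazy answers are then true values of $f$, and the two runs coincide. ∎

### 4.5 Proof of Theorem 3

By Lemma 4.2 we may assume $\lambda\le\sqrt n$. Let $\ell=\lceil\log_2n\rceil$. The following lemma is proved in Appendix A.

**Lemma 4.6.** *For large $\ell$ there are symmetric random variables $u,v\in[-\ell^4,\ell^4]$ that have the same moments up to order $2\ell+1$ and satisfy*
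$$|u|\ge1,\qquad\mathbb E|u|\le2,\qquad\mathbb Eu^2\le3\ell,\qquad\mathbb E|v|\le3/\ell^2 .$$

**The distributions.** Let $L=11\sqrt{2n\ell}$, and let $\theta$ be uniform in $[-L,L]$. Define two random functions of the first $n/2$ variables:

- $F_{\rm yes}=R_{\sigma,\theta}$, where the weights are independent copies of $u$;
- $F_{\rm no}=\mathbf 1[\langle\sigma,x\rangle\ge\theta]$, where the weights are independent copies of $v$.

By Lemma 4.1(c), $\mathbb E\,NS_\delta[F_{\rm yes}]\ge2c_1\lambda/L$ for an absolute constant $c_1\in(0,1)$. This noise sensitivity never exceeds $\delta\sqrt n$. It is therefore at least $c_1\lambda/L$ with probability $\Omega(\ell^{-1/2})$. On the other hand,
$$\mathbb E\,NS_\delta[F_{\rm no}]\le\delta\sum_i\frac{\mathbb E|\sigma_i|}{L}\le\frac{2\lambda}{\ell^2L}.$$

Let $k=\lfloor\log_2(c_1\lambda/(L\nu))\rfloor$. The assumptions on $\nu$ give $0\le k\le n^{1/3}$. Our instances are $F_{\rm yes}^a$ and $F_{\rm no}^a$, with $a$ uniform in $\{-1,1\}^k$.

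By (8), the first has noise sensitivity at least $\nu$ with probability $\Omega(\ell^{-1/2})$. The second has expected noise sensitivity $O(\nu/\ell^2)$. Repeat an algorithm for the gap problem $O(\log\ell)$ times, so that its error is at most $1/\ell$. It then distinguishes the two instances with advantage $\Omega(\ell^{-1/2})$.

**Fixed queries.** We claim that on any fixed queries $x^1,\dots,x^q$, the answer vectors of $F_{\rm yes}$ and $F_{\rm no}$ have total variation distance
$$O\big(q\ell^5\lambda/L+1/n\big).\tag{12}$$
This is trivial for $q>n$, so assume $q\le n$. Let $\rho=6\ell^4$, and encode answers as signs. For fixed $\theta$ and $b\in\{\pm1\}^q$, define
$$\Sigma_b(\sigma)=\sum_{t=1}^q\exp\left(-\frac{b_t(\langle\sigma,x^t\rangle-\theta)}{\rho}\right),\qquad P_b(\sigma)=e^{-2\Sigma_b(\sigma)}.$$
For $y>0$ we have $e^{-y}+e^{-1/y}\le\frac1{1+y}+\frac1{1+1/y}=1$. Multiplying over the queries gives
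$$\sum_bP_b\le\sum_be^{-\Sigma_b}\le1.\tag{13}$$

Add to $\sigma_i$ a complex number of modulus at most $\rho/3$. Each summand of $\Sigma_b$ is then multiplied by a number with real part at least $2-e^{1/3}>1/2$. So $|P_b|\le e^{-\Sigma_b(\sigma)}$ on this disc. Cauchy's estimate and (13) give
$$\sum_b|\partial_i^jP_b|\le j!\,(3/\rho)^j\qquad\text{for all }j .$$
Apply Lemma 4.3 with order $2\ell+2$. The vectors $(\mathbb EP_b)_b$ for the two weight distributions are at $\ell_1$ distance at most $2n\cdot2^{-2\ell-2}\le1/n$.

It remains to compare $(P_b)_b$ with the true answers. Except with probability $q(2\rho\log n+W)/L=O(q\ell^5\lambda/L)$ over $\theta$, every query satisfies
$$|\langle\sigma,x^t\rangle-\theta|>2\rho\log n+W .$$
In that case the true answer vector $b^*$ is that of the halfspace, and $\Sigma_{b^*}\le1/n$. Hence $P_{b^*}\ge1-2/n$. By (13), the vector $(P_b)_b$ is then within $4/n$ of the point mass at $b^*$, in $\ell_1$ distance. In the exceptional case this distance is at most $2$. This proves (12).

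**Conclusion.** Fix $q$ non-adaptive queries to $F^a$. Those that do not match $a$ are answered by $0$ under both distributions, and the expected number that match is $2^{-k}q$. Average (12) over $a$ and use $2^{-k}\lambda/L=O(\nu)$. The advantage is then $O(q\ell^5\nu+1/n)$.

Thus $q=\Omega(1/(\nu\ell^{5.5}))$. Dividing by the $O(\log\ell)$ repetitions proves the theorem. ∎

## Appendix A: Proof of Lemma 4.6

Use Lagrange interpolation at the nodes $1$ and $\ell^6j^2$ for $1\le j\le\ell$. Every polynomial $P$ of degree at most $\ell$ satisfies
$$P(0)=\gamma_0P(1)+\sum_{j=1}^\ell\gamma_jP(\ell^6j^2),$$
where $\gamma_0>0$ and, for $j\ge1$,
$$|\gamma_j|=\frac1{\ell^6j^2-1}\prod_{\substack{1\le i\le\ell\\ i\ne j}}\frac{i^2}{|j^2-i^2|}=\frac1{\ell^6j^2-1}\cdot\frac{2(\ell!)^2}{(\ell-j)!\,(\ell+j)!}\le\frac3{\ell^6j^2}.$$

Move the terms with $\gamma_j<0$ to the left. The two sides are now positive measures with the same moments up to order $\ell$. Their common total mass is at least $1$. After normalizing, let the left measure be the law of $v^2$ and the right measure the law of $u^2$. Give $u$ and $v$ uniformly random signs.

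The odd moments vanish and the even moments agree up to order $2\ell$. Both variables are bounded by $\ell^4$, and $|u|\ge1$. Finally,
$$\mathbb E|v|\le\sum_{j\ge1}|\gamma_j|\,\ell^3j\le\frac3{\ell^2},\qquad\mathbb E|u|\le1+\frac3{\ell^2},\qquad\mathbb Eu^2=\mathbb Ev^2\le\sum_{j\ge1}|\gamma_j|\,\ell^6j^2\le3\ell .\qquad∎$$
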